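# The Dimension Cost of Uniformizing a Sufficient Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep sufficient representation methods often require the representation to be uniform on a cube or to have independent coordinates. Optimal transport shows that this costs nothing among measurable maps. We determine the cost when the representation and the conditional density of the response must be continuous, as in the consistency theory of mutual information-based sufficient representation learning (MSRL). Suppose that the response depends on $p$ predictors through a ReLU network with $d<p$ outputs that have a joint density. If $d\le2$, then $d$ uniform coordinates always suffice. If $d\ge3$, the worst case over networks whose range is a given polyhedral domain is $d$ when the domain is homeomorphic to a cube, and $p$ otherwise. Thus uniformization can rule out dimension reduction altogether. For $d\ge3$ this happens on an open dense set of continuous models, and it yields lower bounds for the excess risk of MSRL. For generic models, no reference distribution supported on a manifold avoids the loss. The proofs use the homology of loop spaces.

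**Keywords:** Independent components; intrinsic dimension; loop spaces; representation learning; sufficient dimension reduction

## 1. Introduction

A representation $R(X)$ of a predictor $X\in[0,1]^p$ is sufficient for a response $Y$ if $Y$ and $X$ are independent given $R(X)$. Injective transformations preserve sufficiency, so it is convenient to narrow the target by prescribing the distribution of $R(X)$. In this paper, we ask how many additional coordinates this prescription can require.

Sufficient dimension reduction began with linear representations (Li, 1991) and was extended to nonlinear ones by Lee, Li and Chiaromonte (2013). Huang et al. (2024) estimate a representation by neural networks and push it toward a Gaussian law, in order to make its coordinates independent. The MSRL method of Zheng, Lin and Huang (2022), hereafter ZLH, targets a *uniformized sufficient representation* (USR), which is uniform on a cube. Both papers obtain their target from a $d$-dimensional sufficient representation with a density by applying an optimal transport map, which keeps the dimension. The consistency theorem of ZLH needs more. Their Assumption 1 requires the USR, and the conditional density of $Y$ given the USR, to be continuous. Optimal transport does not supply these properties.

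Topological obstructions are well known for autoencoders. De Haan and Falorsi (2018) give necessary conditions for encoding a manifold homeomorphically, and Batson et al. (2021) study the reconstruction errors caused by topology. The result closest to ours is that of Kvalheim and Sontag (2024), who bound the uniform reconstruction error from below using the vanishing top homology of a noncompact latent manifold. We use the same vanishing. Their obstruction comes from the homology of the data manifold, and for a $d$-manifold it disappears once the latent dimension reaches $2d+1$.

Here the predictor ranges over a cube, and a representation may use information in $X$ that is irrelevant to $Y$. For example, take $X$ uniform and let $Y$ depend on $(1+X_1)(\cos4\pi X_2,\sin4\pi X_2)$. This vector fills an annulus, yet $(X_1,X_2)$ is a USR with both continuity properties. One might therefore expect a number of coordinates depending only on $d$ to suffice in general. We show that this fails as soon as $d=3$.

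We make three contributions.

- We find the exact worst-case dimension for ReLU models with a prescribed support. It is always $d$ or $p$.
- For $d\ge3$, we show that all $p$ coordinates are needed on an open dense set of models, and we derive non-asymptotic lower bounds for the MSRL criterion.
- We extend the obstruction to representations with independent coordinates and to reference distributions on manifolds.

Section 2 describes the model and gives an example. Section 3 states the main results, and Section 4 explains the two lemmas behind them. Section 5 treats other reference distributions, and Section 6 concludes. Complete proofs are in the supplementary material.

## 2. Regular sufficient representations

Write $I=[0,1]$ and $\mathcal Y=I^{d_Y}$. The following assumption is in force throughout.

**Assumption 1.** The predictor $X$ has a density on $I^p$ that is bounded away from zero, and
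$$p_{Y|X}(y|x)=q(y|V(x))$$
for a continuous $V:I^p\to\mathbb R^d$. With $M=V(I^p)$, the function $q$ is positive and continuous on $\mathcal Y\times M$, and distinct $v\in M$ give distinct densities $q(\cdot|v)$.

Thus $V(X)$ is a minimal sufficient representation with support $M$. Every continuous $V$ occurs, even with a scalar response: for small $c>0$, take
$$q(y|v)=1+c\sum_{j=1}^d v_j\cos(\pi jy). \tag{2.1}$$

### 2.1. The uniformized dimension

Some regularity is needed for dimension to have content. A measure isomorphism from $(I^p,P_X)$ to $I$ is a one-dimensional USR. There are even continuous scalar statistics that are injective almost everywhere (Denny, 1964).

**Definition 1.** A sufficient representation $R:I^p\to\mathbb R^k$ is *regular* if it is continuous and $p_{Y|R}$ has a continuous version on $\mathcal Y\times R(I^p)$. The *uniformized dimension* $d_U(V)$ is the least $k$ for which some regular sufficient representation has the uniform law $\gamma_k$ on $I^k$.

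**Lemma 2.1.** *A continuous $R$ is a regular sufficient representation if and only if $V=g\circ R$ for a continuous $g:R(I^p)\to M$. Moreover, $d_U(V)\le p$.*

The conditional density $q(y|g(u))$ is automatically bounded away from zero and infinity. Hence $d_U(V)$ is the least output dimension in which the regularity conditions in Assumption 1 of ZLH can hold.

### 2.2. ReLU models

We call $V$ a *ReLU model* if it is continuous and piecewise affine and $V(X)$ has a density. Continuous piecewise affine maps are exactly those computed by ReLU networks (Arora et al., 2018). The density condition is the one used by ZLH to obtain a measurable USR of dimension $d$. It says that $V$ has rank $d$ on every $p$-simplex on which it is affine.

A ReLU model is injective on some $d$-dimensional disc. By Lemma 2.1, so is every regular sufficient representation. Invariance of domain then gives
$$d\le d_U(V)\le p. \tag{2.2}$$

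### 2.3. An example

Let $\mathrm{Rot}(z)$ be the rotation of $\mathbb R^3$ through the angle $|z|$ about the axis $z$. Consider a vector of random length that undergoes $m$ random rotations:
$$V(x)=e^{x_0}\,\mathrm{Rot}(x_1)\cdots\mathrm{Rot}(x_m)\,e_3,\qquad x_0\in[-1,1],\quad x_j\in[-\alpha,\alpha]^3. \tag{2.3}$$
We identify the domain with $I^p$, where $p=3m+1$. This map is analytic, and $V(X)$ has a density on $\mathbb R^3$.

**Proposition 2.2.** *In model (2.3), $d_U(V)\ge 2\lfloor m/\lceil2\pi/\alpha\rceil\rfloor+1$.*

Three coordinates are sufficient for every $m$, but the uniformized dimension grows linearly in $p$. For $\alpha=2\pi$ it exceeds $2p/3$.

## 3. Theoretical results

### 3.1. The worst-case dimension

A *polyhedral domain* in $\mathbb R^d$ is a connected finite union of $d$-simplices that is a topological manifold with boundary.

**Theorem 3.1.** *Let $1\le d<p$.*

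*(a) If $d\le2$, every ReLU model has $d_U(V)=d$.*

*(b) Let $d\ge3$ and let $M\subset\mathbb R^d$ be a polyhedral domain. If $M$ is homeomorphic to $I^d$, every ReLU model with support $M$ has $d_U(V)=d$. Otherwise, some ReLU model with support $M$ has $d_U(V)=p$.*

The second alternative covers spherical shells and solid tori, and also contractible domains that are not balls.

### 3.2. Stability

Give $C(I^p,\mathbb R^d)$ the uniform norm.

**Theorem 3.2.** *Let $3\le d\le p$. There is an open dense set $\mathcal O\subset C(I^p,\mathbb R^d)$ on which $d_U(V)=p$. It contains ReLU models, and it contains polynomial maps for which $V(X)$ has a density.*

### 3.3. Error bounds

For $R:I^p\to I^k$, the excess of the population MSRL criterion over its value at a measurable USR is
$$\mathcal E_\lambda(R)=\mathbb I(Y;X\mid R(X))+\lambda\,\mathbb D_{\rm KL}(P_R\,\|\,\gamma_k);$$
see Section 4.1 of ZLH. Define the pointwise error
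$$e_R(x)=\|p_{Y|X}(\cdot|x)-p_{Y|R}(\cdot|R(x))\|_{L_1}.$$

**Assumption 2.** The map $V$ is Lipschitz and belongs to $\mathcal O$. There is a bounded $\psi:\mathcal Y\to\mathbb R^d$ with $\int\psi(y)q(y|v)\,dy=v$ for all $v\in M$.

The second condition holds for (2.1), and whenever $V$ is the regression function.

**Theorem 3.3.** *Under Assumption 2 there is a constant $c>0$, depending only on the model, with the following property. Let $k<p$, $\lambda>0$ and $B,L\ge1$. Let $R:I^p\to I^k$ be continuous, and suppose that $p_{Y|R}$ has a $B$-Lipschitz version on $\mathcal Y\times I^k$. Then*
$$\mathcal E_\lambda(R)\ge c(\lambda\wedge1)B^{-k}\qquad\text{or}\qquad \sup_x e_R(x)\ge c. \tag{3.1}$$
*If $R$ is also $L$-Lipschitz, then*
$$\mathcal E_\lambda(R)\ge c(\lambda\wedge1)(LB)^{-p}. \tag{3.2}$$

**Remark 1.** These bounds are deterministic, so they apply to estimators at every sample size. Assumption 2 of ZLH holds $B$ fixed. By (3.1), a sequence of such representations with $k<p$ and vanishing excess risk cannot be uniformly consistent. By (3.2), its Lipschitz constants must diverge. This does not contradict the theorems of ZLH. It shows that their Assumption 1 can fail in every reduced dimension.

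## 4. A high-level description of the proofs

A continuous USR maps onto $I^k$. The map $g$ in Lemma 2.1 must therefore send the *whole* cube $I^k$ into $M$. All our lower bounds for $d_U$ exploit this fact.

### 4.1. Test maps

**Lemma 4.1.** *Let $3\le d\le p$, let $G\subset\mathbb R^d$ be an open ball, and let $F\subset G$ consist of $r\ge1$ points. There are $\delta>0$ and a continuous $\Phi:I^p\to G\setminus F$, constant on $\partial I^p$, with the following property. Let $k<p$ and $Z=I^k\setminus E$, where either*

*(i) $E=\emptyset$, or*

*(ii) $k>d$ and $|E|<r^2$.*

*Then $\|g\circ R-\Phi\|_\infty\ge\delta$ for all continuous $R:I^p\to Z$ and $g:Z\to\mathbb R^d\setminus F$.*

The idea is as follows. Since $I^p$ is contractible, each point at which $\Phi$ is near a base point determines a loop in $\mathbb R^d\setminus F$. For $d\ge3$, the space of these loops has homology in arbitrarily high degrees, a phenomenon going back to Serre (1951). We arrange for a hypersurface in $I^p$ to carry a nonzero class of this kind. A factorization through $I^k$ would carry the same class through an open subset of $I^k$, which has no homology in degree $p-1$.

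### 4.2. Models with a prescribed support

The second lemma inserts a test map into a ReLU model while controlling its range.

**Lemma 4.2.** *Let $3\le d<p$, and let $\pi:\tilde M\to M$ be the universal cover of a polyhedral domain in $\mathbb R^d$. Let $O\subset\pi^{-1}(\operatorname{int}M)$ be open and connected, and let $\Phi_0:I^p\to O$ be continuous. Let $P_1,\dots,P_n$ be lifts of convex $d$-polytopes in $M$, with interiors $O_i\subset O$.*

*There are a continuous $W:I^p\to\tilde M$, affine embeddings $\sigma_i:P_i\to I^p$ and a cube $Q\subset I^p$ such that $\pi\circ W$ is a ReLU model and:*

*(i) $W\circ\sigma_i$ is the identity on $P_i$;*

*(ii) $W$ maps the complement of $\bigcup_i\sigma_i(\partial P_i)$ into $O$;*

*(iii) $W(Q)\subset O$, and after rescaling $Q$ to $I^p$, the map $W|_Q$ is as uniformly close to $\Phi_0$ as desired.*

*If $M$ and $O$ are simply connected, we can also require:*

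*(iv) whenever $i\neq j$ and $O_i\cap O_j\ne\emptyset$, there is $w\in O_i\cap O_j$ such that $W$ is constant on an arc from $\sigma_i(w)$ to $\sigma_j(w)$.*

If $M$ is not simply connected, we make the range of $W$ omit a small set in one sheet of the cover and apply Lemma 4.1(i). If $M$ is simply connected, we give several points finite preimages and apply Lemma 4.1(ii). This leaves only $k=d$, where $g$ is forced to be a homeomorphism.

## 5. Extensions to other reference distributions

Remark 1 of ZLH allows other reference distributions, such as the uniform law on a sphere. Changing the reference does not in general remove the obstruction.

**Theorem 5.1.** *Let $3\le d\le p$.*

*(a) If $V\in\mathcal O$, every regular sufficient representation with convex support has at least $p$ coordinates. This includes every one with independent coordinates, whatever their marginal laws.*

*(b) There is a dense $G_\delta$ set $\mathcal G\subset C(I^p,\mathbb R^d)$ such that, for $V\in\mathcal G$, the support of a regular sufficient representation is never a manifold of dimension less than $p$, with or without boundary. The maps $V\in\mathcal G$ for which $V(X)$ has a density are also dense.*

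**Remark 2.** Uniform *marginals* cost nothing. In a ReLU model, the distribution function $F_j$ of $V_j(X)$ is a homeomorphism from $V_j(I^p)$ onto $I$. Hence $(F_1\circ V_1,\dots,F_d\circ V_d)$ is regular and sufficient, and each of its coordinates is uniform.

## 6. Conclusion

Under the continuity conditions used to analyze MSRL, joint uniformity is a substantive modeling assumption. It is harmless for ReLU models with one or two outputs. With three outputs it can require all $p$ coordinates. Remark 2 suggests penalizing only the marginal distributions when low dimension is the aim. We have not determined the best exponent in (3.2), and our positive results give continuity without Hölder estimates.

# Supplementary Material

Homology has coefficients in $\mathbb F_2$. We use standard facts on triangulations (Rourke and Sanderson, 1972) and the following results.

**(F1)** (Oxtoby and Ulam, 1941.) Suppose that a Borel probability measure on $I^k$ has no atoms, has full support and vanishes on $\partial I^k$. Then a homeomorphism of $I^k$ carries it to $\gamma_k$.

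**(F2)** (Bott and Samelson, 1953; Hatcher, 2002, Proposition 3C.8 and Theorem 4J.1.) Let $d\ge3$, and let $\Omega$ be the loop space of a wedge of $r$ spheres $S^{d-1}$. Under concatenation, $H_*(\Omega)$ is the free associative algebra on $r$ generators of degree $d-2$. Each generator is represented by a map $S^{d-2}\to\Omega$.

**(F3)** A relatively open subset of $I^k$ has $H_j=0$ for $j\ge\max(k,1)$. Indeed, a cycle can be pushed off $\partial I^k$, and Proposition 3.29 of Hatcher (2002) applies to open subsets of $\mathbb R^k$.

## Appendix A: Proof of Lemma 2.1

If $V=g\circ R$, then $R$ is sufficient and $q(y|g(u))$ is a continuous version of $p_{Y|R}$.

Conversely, let $R$ be regular and sufficient. Then $q(y|V(x))=p_{Y|R}(y|R(x))$ almost everywhere, and hence everywhere by continuity. Since $q(\cdot|v)$ determines $v$, the map $V$ is constant on the fibres of $R$. The map $R:I^p\to R(I^p)$ is a quotient map, so the induced $g$ is continuous.

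Finally, (F1) gives a homeomorphism of $I^p$ that carries $P_X$ to $\gamma_p$. It is a regular USR. ∎

## Appendix B: Proofs of the main results

### Proof of Theorem 3.1: the upper bounds

By (2.2), it suffices to construct a regular USR of dimension $d$.

Suppose that $M$ is homeomorphic to $I^d$, as it always is when $d=1$. The law of $V(X)$ has no atoms, has support $M$ and vanishes on $\partial M$. By (F1), there is a homeomorphism $h:M\to I^d$ such that $h\circ V$ is a regular USR.

For $d=2$ we adapt the tower construction of Papakyriakopoulos (1957). Triangulate $I^p$ and $M$ so that $V$ is simplicial. Consider factorizations $V=f\circ W$ in which $W:I^p\to K$ is a simplicial surjection and $f:K\to M$ is simplicial and locally injective. One is given by $K=M$. The number of vertices of $K$ is at most that of $I^p$, so we may choose a factorization that maximizes it.

The complex $K$ is simply connected. To see this, lift $W$ to the universal cover of $K$, and let $K'$ be the image of the lift. The projection $K'\to K$ is simplicial, surjective and locally injective. By maximality it is bijective on vertices, and hence an isomorphism. The universal cover therefore has a section and is trivial.

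Every $p$-simplex maps onto a triangle of $K$. If two $p$-simplices share a facet, their triangles share an edge, because the image of the facet has at least two vertices. Thus $K\setminus\{z\}$ is connected for every vertex $z$. Apply the Mayer–Vietoris sequence to $K\setminus\{z\}$ and the open star of $z$. Since $H_1(K)=0$, the link of $z$ is connected. Since $f$ is locally injective, the link embeds in a circle, so it is a circle or a nondegenerate arc.

Hence $K$ is a compact simply connected surface. A closed surface has no locally injective continuous map to the plane, so $K$ is a disc. The law of $W(X)$ has full support and gives no mass to edges. By (F1), some homeomorphism $h:K\to I^2$ makes $h\circ W$ a regular USR. ∎

### Proof of Theorem 3.1: the lower bound

Let $d\ge3$, and suppose that $M$ is not homeomorphic to $I^d$. We construct a ReLU model $V$ with support $M$ that has no continuous factorization
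$$V=g\circ R,\qquad R(I^p)=I^k,\qquad k<p. \tag{B.1}$$

**Case 1: $M$ is not simply connected.** Triangulate $M$ and choose one lift $P_i\subset\tilde M$ of each $d$-simplex. Choose a second lift of one of these simplices. Its interior is disjoint from every $P_i$. In this interior, take affine coordinates $z$ whose range contains $\{|z|\le2\}$. Define a continuous map $\phi:\tilde M\to\mathbb R^3$ by
$$\phi(z)=\big((2-|z|)z_1,\ (2-|z|)z_2,\ 1-|z|\big)\quad\text{for }|z|\le2,$$
and $\phi=(0,0,-1)$ elsewhere.

The zero set $\Sigma=\{|z|=1,\ z_1=z_2=0\}$ has codimension three, so $O=\pi^{-1}(\operatorname{int}M)\setminus\Sigma$ is connected. The map $\phi$ is a submersion at the points of $\Sigma$. It therefore has a continuous right inverse $\rho$, with values in $\{|z|<2\}$, on a small ball $G$ about $0\in\mathbb R^3$.

Take $\Phi$ from Lemma 4.1 in target dimension three, with this $G$ and $F=\{0\}$. Apply Lemma 4.2 with $\Phi_0=\rho\circ\Phi$, so that $\phi\circ W|_Q$ is at distance less than $\delta$ from $\Phi$. Then $V=\pi\circ W$ has support $M$, and $W$ omits $\Sigma$.

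Suppose that (B.1) holds. Lift $g$ to $\tilde g:I^k\to\tilde M$ so that $\tilde g\circ R$ agrees with $W$ at one point. By uniqueness of lifts, $\tilde g\circ R=W$ everywhere. Since $R$ is onto, $\tilde g$ omits $\Sigma$. The maps $R|_Q$ and $\phi\circ\tilde g:I^k\to\mathbb R^3\setminus\{0\}$ now contradict Lemma 4.1(i).

**Case 2: $M$ is simply connected.** Choose a ball $G\subset\operatorname{int}M$ and a set $F\subset G$ of $r=2d+1$ points. Since $d\ge3$, the set $O=\operatorname{int}M\setminus F$ is simply connected.

We first write $O$ as a finite union of interiors $O_i$ of convex polytopes $P_i$, with each point of $F$ lying in exactly $2d$ of the $P_i$. Take disjoint closed cubes $D_l\subset\operatorname{int}M$ centred at the points of $F$, and let $D_l'$ be the concentric closed cubes of half the size. The open set $O'=\operatorname{int}M\setminus\bigcup_l D_l'$ is a union of relatively open faces of a finite hyperplane arrangement.

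For each face in $O'$, intersect the open half-spaces of the arrangement that contain it. The result is open and convex. It lies in $O'$, because each of its faces has the original face in its closure. These sets cover $O'$, and their closures miss $F$. Adding the $2d$ coordinate halves of each $D_l$ gives the required cover. The $P_i$ cover $M$.

Take $\Phi$ from Lemma 4.1 for $G$ and $F$. Apply Lemma 4.2, including (iv), with $\Phi_0=\Phi$, and put $V=W$. Suppose that (B.1) holds. As in (2.2), $k\ge d$. Since $R$ is onto, the set
$$E=g^{-1}(F)=R(V^{-1}(F))$$
has at most $2dr<r^2$ points. Also $R(Q)\subset I^k\setminus E$. Lemma 4.1(ii) therefore excludes $k>d$.

It remains to exclude $k=d$. We show that $g$ would be injective, using the following observation.

> (∗) Let $s$ be a continuous right inverse of $g$ over an open set $D\subset\mathbb R^d$, and let $C\subset V^{-1}(D)$ be connected. If $R=s\circ V$ at one point of $C$, then this holds on all of $C$.

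Indeed, the set where equality holds is closed in $C$. It equals $C\cap R^{-1}(s(D))$, which is open in $C$ by invariance of domain.

*Step 1: $R$ is constant on the arcs in Lemma 4.2(iv).* Let $\Delta$ be a $p$-simplex on which $V$ is affine. The map $V|_{\operatorname{int}\Delta}$ has local affine sections and convex fibres. A partition of unity therefore gives a continuous section $\sigma$ over its open image. By (∗) with $s=R\circ\sigma$, the map $R$ is constant on the fibres of $V|_{\operatorname{int}\Delta}$.

The same holds on $\Delta$: move two points of a fibre toward the barycentre by the same homothety, and use continuity. Hence $R$ takes finitely many values on each fibre of $V$. It is thus constant on any arc in a fibre.

*Step 2: $g$ is injective over $O$.* Each $s_i=R\circ\sigma_i$ is a right inverse of $g$ over $O_i$. By Step 1, $s_i$ and $s_j$ agree at a point of each nonempty intersection $O_i\cap O_j$. By (∗) with $C=\sigma_j(O_i\cap O_j)$, they agree on the whole intersection. They therefore define a continuous right inverse $s$ over $O$.

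The complement of $V^{-1}(O)$ lies in a polyhedron of dimension $d-1\le p-2$. Hence $V^{-1}(O)$ is connected and dense in $I^p$. By (∗), $R=s\circ V$ on this set. Since $R$ is onto, $g^{-1}(v)=\{s(v)\}$ for $v\in O$, and $s(O)$ is dense in $I^d$.

*Step 3: the remaining fibres.* Let $v\in M\setminus O$. By Lemma 4.2(i) and (ii), $V^{-1}(v)$ is finite, and so is $g^{-1}(v)$. Since $M$ is a manifold, $v$ has decreasing neighbourhoods $G_n$ in $M$, shrinking to $v$, with $G_n\cap O$ connected. The density of $s(O)$ gives
$$g^{-1}(v)=\bigcap_n\overline{s(G_n\cap O)}.$$
A decreasing intersection of compact connected sets is connected. So $g^{-1}(v)$ is a single point.

Thus $g:I^d\to M$ is a continuous bijection, hence a homeomorphism. This contradicts the assumption on $M$. ∎

### Proof of Theorem 3.2

Say that $V$ is *obstructed on a cube* $Q\subset I^p$ if there are $v\in\mathbb R^d$ and $\eta>0$ such that
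$$\operatorname{dist}(v,V(I^p))\ge\eta\qquad\text{and}\qquad\sup_Q|g\circ R-V|\ge\eta \tag{B.2}$$
for all $k<p$ and all continuous $R:Q\to I^k$ and $g:I^k\to\mathbb R^d\setminus\{v\}$.

Let $\mathcal O_n$ consist of the maps obstructed on some cube of diameter less than $1/n$, and put $\mathcal O=\mathcal O_1$. Each $\mathcal O_n$ is open, since a perturbation of size at most $\eta/2$ preserves (B.2) with $\eta/2$. By Lemma 2.1, $d_U=p$ on $\mathcal O$.

To show that $\mathcal O_n$ is dense, fix $V$ and $\varepsilon>0$. Let $x^*$ maximize the first coordinate of $V$, and let $G$ be the open ball of radius $\varepsilon$ about $V(x^*)$. The point $v=V(x^*)+\varepsilon e_1/2$ is outside the range of $V$. Choose concentric cubes $Q\subset\operatorname{int}Q'$ in $\operatorname{int}I^p$, of diameter less than $1/n$, with $V(Q')\subset G$.

Take $\Phi$ from Lemma 4.1 with $F=\{v\}$. The map $V|_{\partial Q'}$ extends over $Q'$ within the path-connected set $G\setminus\{v\}$. It is therefore homotopic there to the constant boundary value of $\Phi$. Replace $V$ by this homotopy on $Q'\setminus Q$ and by a rescaled copy of $\Phi$ on $Q$. The new map omits $v$ and is within $2\varepsilon$ of $V$. By Lemma 4.1(i), it is obstructed on $Q$.

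ReLU models are dense by Lemma C.2 below. Polynomial maps are dense, and adding a small linear map gives rank $d$ at one point. The rank is then $d$ almost everywhere, so $V(X)$ has a density. Both classes therefore meet $\mathcal O$. ∎

### Proof of Theorem 3.3

The constant $c$ may change from line to line. Put $g(u)=\int\psi(y)p_{Y|R}(y|u)\,dy$. This map is $\|\psi\|_\infty B$-Lipschitz, and
$$|V(x)-g(R(x))|\le\|\psi\|_\infty\, e_R(x).$$
Pinsker's inequality gives
$$\mathbb I(Y;X\mid R(X))\ge\tfrac12\,\mathbb E\,e_R(X)^2\ge c\,\mathbb E|V(X)-g(R(X))|^2. \tag{B.3}$$
Let $v$ and $\eta$ be as in (B.2).

Suppose first that $g$ attains the value $v$. The set $H=\{u:|g(u)-v|\le\eta/2\}$ then has volume $h\ge cB^{-k}$, and $|V-g\circ R|\ge\eta/2$ on $R^{-1}(H)$. If $P_R(H)\ge h/2$, the right side of (B.3) is at least $ch$. Otherwise, since the KL divergence dominates the squared Hellinger distance,
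$$\mathbb D_{\rm KL}(P_R\,\|\,\gamma_k)\ge\big(\sqrt h-\sqrt{h/2}\big)^2\ge h/12.$$
In either case the first inequality in (3.1) holds, and it implies (3.2).

Suppose instead that $g$ omits $v$. By (B.2), $|V-g\circ R|\ge\eta$ at some point, which gives the second inequality in (3.1). If $R$ is $L$-Lipschitz, the error is at least $\eta/2$ within distance $c/(LB)$ of that point. This set has probability at least $c(LB)^{-p}$, and (B.3) gives (3.2). ∎

### Proof of Theorem 5.1

(a) A compact convex subset of $\mathbb R^k$ is homeomorphic to $I^{k'}$ for some $k'\le k$. Lemma 2.1 and (B.2) give $k'\ge p$. If the coordinates of $R(X)$ are independent, its support is the product of the intervals $R_j(I^p)$, which is convex.

(b) By Baire's theorem, $\mathcal G=\bigcap_n\mathcal O_n$ is dense. Let $V=g\circ R\in\mathcal G$, and suppose that $R(I^p)$ is a $k$-manifold with $k<p$. Each of its points has a neighbourhood homeomorphic to $I^k$. By the Lebesgue number lemma, $R$ maps every sufficiently small cube into such a neighbourhood. Since $g$ takes values in $V(I^p)$, this contradicts (B.2) for large $n$.

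For the last assertion, start from any ReLU model $V^{(0)}$. Given $V^{(n-1)}$, make the modification in the proof of Theorem 3.2 inside a cube $Q'_n$ of probability less than $2^{-n}$. Then apply Lemma C.2 with $J=I^p\setminus\operatorname{int}Q_n'$. This gives a ReLU model $V^{(n)}\in\mathcal O_n$ that equals $V^{(n-1)}$ outside $Q'_n$.

The changes can be arbitrarily small and each $\mathcal O_n$ is open. We can therefore make $V^{(n)}$ converge to a map $V\in\mathcal G$ as close to $V^{(0)}$ as desired. By the Borel–Cantelli lemma, almost surely $V(X)=V^{(n)}(X)$ for some $n$. Hence the law of $V(X)$ vanishes on Lebesgue null sets. ∎

## Appendix C: Supporting lemmas

We write $[u,v]$ for the straight path, $\bar\gamma$ for the reverse of a path $\gamma$, and $*$ for concatenation.

Let $T\subset\mathbb R^d$ be open, and let $\Omega$ be its loop space at a point $b$. Let $U_0\subset T$ be a convex set containing $b$, and let $U\subset U_0$ be open. Suppose that $\Gamma(x)$ is a path in $T$ from $b$ to $\Phi(x)$, depending continuously on $x\in I^p$. For a closed $j$-manifold $A\subset I^p$ with $j\ge1$ and $\Phi(A)\subset U$, define
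$$\ell(a)=\Gamma(a)*[\Phi(a),b],\qquad \theta_A=(\ell,\Phi)_*[A]\in H_j(\Omega\times U).$$
Choose $\delta>0$ smaller than both $\operatorname{dist}(\Phi(I^p),T^c)$ and $\operatorname{dist}(\Phi(A),U^c)$.

**Lemma C.1.** *Let $Z$ be relatively open in $I^k$, with $k\le j$. Let $R:I^p\to Z$ and $g:Z\to T$ be continuous, with $\|g\circ R-\Phi\|_\infty<\delta$. Consider the fibration*
$$\mathcal H=\{(z,\gamma): z\in Z,\ \gamma\text{ a path in }T\text{ from }g(z)\text{ to }b\}\longrightarrow Z.$$
*There is a map $\iota:\Omega\to\mathcal H$, independent of $A$, that is a homotopy equivalence onto a fibre and satisfies $(\iota\times\mathrm{id}_U)_*\theta_A=0$. In particular, $\theta_A=0$ if $Z=I^k$.*

*Proof.* Define $\Psi:I^p\times\Omega\to\mathcal H$ by
$$\Psi(x,\omega)=\Big(R(x),\ [g(R(x)),\Phi(x)]*\overline{\Gamma(x)}*\omega\Big).$$
Put $\iota=\Psi(0,\cdot)$, which is a homotopy equivalence onto the fibre over $R(0)$.

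Moving $0$ linearly to $a$ deforms the map $a\mapsto(\iota(\ell(a)),\Phi(a))$ into $a\mapsto(\Psi(a,\ell(a)),\Phi(a))$. Now cancel $\overline{\Gamma(a)}*\Gamma(a)$ and straighten the remaining path inside $U_0$. Finally, move the second component linearly to $g(R(a))$ inside $U$. The resulting map is $\tau\circ R|_A$, where
$$\tau:g^{-1}(U)\to\mathcal H\times U,\qquad \tau(z)=\big((z,[g(z),b]),\,g(z)\big).$$
By (F3), $H_j(g^{-1}(U))=0$, which proves the first assertion. If $Z=I^k$, the base is contractible, so $\iota$ is a homotopy equivalence onto $\mathcal H$. ∎

### Proof of Lemma 4.1

Write $p-1=m(d-2)+i$, with $m\ge1$ and $1\le i\le d-2$. Let $T=\mathbb R^d\setminus F$. Choose a ball $U_0\subset G\setminus F$ with centre $b$, a round $i$-sphere $S\subset U_0$, and an open tubular neighbourhood $U\subset U_0$ of $S$. Then $[S]\ne0$ in $H_i(U)$.

The inclusion $G\setminus F\subset T$ is a homotopy equivalence, and both spaces have the homotopy type of a wedge of $r$ spheres $S^{d-1}$. By (F2), the $r^m$ words $w$ of length $m$ form a basis of $H_{m(d-2)}(\Omega)$. Each is represented by a map $\lambda_w:(S^{d-2})^m\to\Omega$ whose loops lie in $G\setminus F$.

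Put $A=(S^{d-2})^m\times S$, a closed manifold of dimension $p-1$. Repeated use of $S^n\times\mathbb R\cong\mathbb R^{n+1}\setminus\{0\}$ embeds $A\times\mathbb R$ as an open subset of $\mathbb R^p$. We may therefore place disjoint copies $A_w\times[-1,1]$ in $\operatorname{int}I^p$, one for each word.

For $a=(t,s)\in A_w$, let $\gamma_a=\lambda_w(t)*[b,s]$. Define
$$\Gamma(a,u)(\tau)=\gamma_a\big((1-|u|)\tau\big),\qquad -1\le u\le1,\quad 0\le\tau\le1.$$
Outside these copies, let $\Gamma$ be the constant path at $b$. Then $\Gamma$ is continuous. The map $\Phi(x)=\Gamma(x)(1)$ takes values in $G\setminus F$ and equals $b$ on $\partial I^p$.

On $A_w\times\{0\}$ we have $\Phi(t,s)=s$, and $\ell$ is homotopic to $(t,s)\mapsto\lambda_w(t)$. Hence
$$\theta_{A_w}=w\times[S].$$
Choose $\delta$ as for Lemma C.1, and suppose that $\|g\circ R-\Phi\|_\infty<\delta$. That lemma and the Künneth formula give $\iota_*w=0$ for every word. So the kernel of $\iota_*$ in degree $m(d-2)$ has dimension $r^m$.

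In case (i), $\iota$ is a homotopy equivalence, which is a contradiction.

In case (ii), $Z$ is homotopy equivalent to a wedge of at most $|E|$ spheres $S^{k-1}$, and it is simply connected. The Serre spectral sequence of $\mathcal H\to Z$ is concentrated in columns $0$ and $k-1$. The kernel in question is therefore the image of the differential
$$H_{k-1}(Z)\otimes H_{m(d-2)-k+2}(\Omega)\longrightarrow H_{m(d-2)}(\Omega).$$
Since $k>d$, we have $m(d-2)-k+2<(m-1)(d-2)$. By (F2), the source has dimension at most $|E|\,r^{m-2}<r^m$. This is again a contradiction. ∎

### Proof of Proposition 2.2

Let $h=\lceil2\pi/\alpha\rceil$ and $n=\lfloor m/h\rfloor$. We may assume $n\ge1$. Take $T=\mathbb R^3\setminus\{0\}$ and $b=e_3$, and let $U=U_0$ be a small ball about $b$. Put $\Phi=V$ and $\Gamma(x)(\tau)=V(\tau x)$.

Divide the first $nh$ rotation vectors into $n$ consecutive blocks of length $h$. Let $A\cong(S^2)^n$ be the set on which every vector in block $j$ equals $2\pi\xi_j/h$, with $\xi_j\in S^2$, and all other coordinates vanish. Then $V=e_3$ on $A$. Up to parametrization, $\ell$ is the family of loops
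$$\tau\mapsto\mathrm{Rot}(2\pi\tau\xi_1)\cdots\mathrm{Rot}(2\pi\tau\xi_n)\,e_3.$$
Running the factors one after another deforms this family into a concatenation. Thus $\theta_A=\zeta^n$, where $\zeta\in H_2(\Omega S^2)$ is the class obtained for $n=1$.

The loops defining $\zeta$ lift through the Hopf fibration to the meridians $\tau\mapsto\cos\pi\tau+\xi\sin\pi\tau$ of the unit quaternions. This family generates $H_2$ of the space of paths from $1$ to $-1$ in $S^3$. The Hopf fibration gives the splitting $\Omega S^2\simeq S^1\times\Omega S^3$, so $\zeta\ne0$.

By (F2), $H_*(\Omega S^2)$ is a polynomial algebra, and hence $\zeta^n\ne0$. Lemmas C.1 and 2.1 now exclude a regular USR with $k\le2n$. ∎

**Lemma C.2.** *Let $d\le p$, let $f:I^p\to\mathbb R^d$ be continuous, and let $J\subset I^p$ be a compact polyhedron, possibly empty. Suppose that $f|_J$ is piecewise affine, with fibres of dimension at most $p-d$. Then $f$ is a uniform limit of ReLU models that agree with $f$ on $J$.*

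*Proof.* Take a fine triangulation in which $J$ is a full subcomplex and $f$ is affine on the simplices of $J$. Interpolate $f$ at the vertices, and perturb the values at the vertices outside $J$.

A $p$-simplex disjoint from $J$ has rank $d$ for almost every perturbation. Any other $p$-simplex meets $J$ in a single face, say of dimension $a$. The rank on this face is at least $a-(p-d)$. The remaining $p-a$ vertices are free, so the rank on the simplex is again $d$ for almost every perturbation. ∎

### Proof of Lemma 4.2

Choose disjoint cubes $Q,C_1,\dots,C_n$ in $\operatorname{int}I^p$, and affine embeddings $\sigma_i:P_i\to\operatorname{int}C_i$. Set $W=\sigma_i^{-1}$ on the sheet $\sigma_i(P_i)$. On $Q$, let $W$ be a rescaled copy of $\Phi_0$.

If (iv) is required, choose distinct points $w_{ij}\in O_i\cap O_j$ for the intersecting pairs $i<j$. Join $\sigma_i(w_{ij})$ to $\sigma_j(w_{ij})$ by a polygonal arc that meets the cubes only in its two end segments. Take these segments normal to the sheets, and take the arcs pairwise disjoint. This is possible because $p>d\ge3$. Set $W=w_{ij}$ on the corresponding arc.

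Let $N$ be the union of the sheets and arcs. Triangulate $C_i$ so that its sheet and $N\cap C_i$ are full subcomplexes. Send the vertices outside $N$ to generic points of $O_i$, and extend affinely. The fibres of $W|_N$ have dimension at most $1\le p-d$. The rank count in Lemma C.2 therefore gives rank $d$ on every $p$-simplex of $C_i$. A point off the sheet has positive barycentric weight on a vertex that is sent into $O_i$. By convexity, the point is also sent into $O_i$.

Next we extend $W$ from the union $K$ of all the cubes and arcs. Temporarily replace $W$ inside each $C_i$ by a map into the convex set $O_i$ with the same boundary values. The resulting map $K\to O$ is null-homotopic. Without arcs, this holds because $K$ is a disjoint union of cubes and $O$ is connected. With arcs, $K$ has the homotopy type of a graph and $O$ is simply connected. By the homotopy extension property, the map extends to $I^p\to O$. Now restore the original values inside each $C_i$.

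The continuous map $W$ so obtained satisfies (i)–(iii), and (iv) when required. Apply Lemma C.2 to $\pi\circ W$, with $J$ the union of the $C_i$ and the arcs. The map $W$ sends the compact set $I^p\setminus\bigcup_i\operatorname{int}C_i$ into the open set $O$. A sufficiently close approximation therefore lifts to a map that is close to $W$, agrees with it on $J$, and still sends this compact set into $O$. This lift has all the required properties. ∎
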